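# On the number of recent cuts needed for local linear convergence of an outer approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima's outer approximation algorithm converges with diminishing step sizes however few old cuts it retains. This paper determines when retaining the most recent cuts makes it locally faster. The constraint is a maximum of $m\ge2$ smooth strongly convex functions with condition number $K>1$, the solution is nondegenerate, and the step sizes are small, nonincreasing and slowly varying. The critical number of cuts per subproblem is $(m-1)\sqrt K$. With fewer cuts, there is a problem on which, from almost every starting point near the solution, the error of every late iterate is at least proportional to the step size. With more cuts, constant step sizes give linear convergence under two provisos: the starting point is near the solution but not too close to the normal space there, and at least $N$ old cuts are retained during an initial phase, where $N$ depends only on the gradients at the solution. Under the same provisos, with $N$ depending also on the ratio of the step sizes, periodic long and short steps make $2m-1$ cuts sufficient. No finite number of cuts removes the restriction on the starting point.

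**Keywords:** Outer approximation algorithm, cutting plane, limited memory, lower bound, linear convergence.

## 1. Introduction

Cutting plane methods [1,8] solve a convex program through a sequence of relaxations whose constraints, the cuts, are linearizations of the constraint function. Because cuts accumulate, rules for discarding them were sought early [3,12]. Fukushima [4,5] showed that all old cuts may be discarded if the term $\|x-x^k\|^2/2t_k$ is subtracted from the objective, where $t_k\to0$ and $\sum t_k=\infty$. Algorithm 3.2 of [5] generates one cut per iteration, and its subproblem contains the newest cut and its $s_k$ predecessors. We call this set of cuts the window.

It is suggested in [5] that old cuts may improve the speed of convergence, and the experiments there, on maxima of convex quadratics, use $s_k=5$ and $s_k=10$. The convergence proof, however, uses only the newest cut. For a closely related method, Sugishita, Grothey and McKinnon [11] obtain an error bound proportional to the step size, and point out that it deteriorates as the window grows. Linear convergence on functions with $m$ smooth pieces is known for methods with additional safeguards. Han and Lewis [7] maintain one point for each piece. Zhang and Sra [13] show that the last $m$ cuts suffice for a level method when the optimal value is known. Lin and Zhang [10] show that $m$ cuts and an aggregate suffice for a bundle method with a descent test. One might therefore expect about $m$ cuts to suffice in [5] as well.

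We show that this expectation is false, and we locate the true threshold. Let the pieces have condition number $K>1$, let the solution $x^*$ be nondegenerate, and let the step sizes be small, nonincreasing and slowly varying. If $s+1<(m-1)\sqrt K$, we construct a problem, whose constraint describes an intersection of $m$ balls, on which
$$\liminf_{k\to\infty}\|x^k-x^*\|/t_k>0$$
for almost every starting point near $x^*$, even if a longer window is used initially. For constant steps, and for $t_k=t_1k^{-p}$ with $0<p<1$, this order of error is already attained with no old cuts at all. If instead $s+1>(m-1)\sqrt K$, the error decays exponentially in $\sum_{j<k}t_j$, so that the condition $t_k\to0$ becomes unnecessary. This second result is also local. It excludes starting points close to the normal space at $x^*$, and it requires $s_k\ge N$ during an initial phase. Since $N$ does not depend on $K$, the threshold is exact for constant windows once $K$ is large. We are not aware of an earlier bound, in either direction, which relates the window of this algorithm to curvature.

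The square root arises as follows. When the iterates move at a nearly constant velocity, the violation of a piece is proportional to its curvature times the squared age of its latest cut. Only the most violated piece receives a new cut, so a flat piece may lose its last cut before its turn comes. After taking square roots, this is the Reduce-Max rule for bamboo garden trimming [6,9], although we use no result about that problem. Two ideas are borrowed. The comparison of two iterates belonging to the same piece is the matching-pair argument of [13]. The separation of the motion towards an active manifold from the motion along it follows Davis, Drusvyatskiy and Jiang [2].

Section 2 states the algorithm and derives local estimates. Section 3 proves the lower bound. Section 4 proves the matching upper bound and shows that nonmonotone step sizes can beat the threshold. Section 5 shows that some starting points must be excluded.

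## 2. The algorithm and its local behavior

We consider the problem
$$\begin{array}{ll}\text{maximize}& cx,\\ \text{subject to}& g(x)=\max\{g_1(x),\dots,g_m(x)\}\le0,\quad x\in X,\end{array}\tag{P}$$
where $m\ge2$, the set $X\subset\mathbb R^n$ is compact and convex, and juxtaposition of vectors denotes the inner product. The feasible set is denoted by $S$. We call (P) *regular with condition number* $K=L/\mu$ if the following conditions hold.

**Condition R1.** Each $g_i$ is differentiable, $0<\mu\le L$, and for all $x,p$,
$$\tfrac\mu2\|x-p\|^2\le g_i(x)-g_i(p)-\nabla g_i(p)(x-p)\le\tfrac L2\|x-p\|^2 .$$

**Condition R2.** There is a point $x^*\in\operatorname{int}X$ at which all $g_i$ vanish, the gradients $a_i=\nabla g_i(x^*)$ are linearly independent, and $c=\sum\pi_ia_i$ with all $\pi_i>0$.

Condition R1 implies that the gradients are Lipschitz continuous. We translate $x^*$ to $0$ and put $\Pi=\sum\pi_i$. Then
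$$cx\le\sum_i\pi_ig_i(x)-\tfrac12\mu\Pi\|x\|^2,\tag{2.1}$$
so $0$ is the unique solution. Constraints inactive at $x^*$ are omitted, because they generate no cuts near $x^*$.

The following is Algorithm 3.2 of [5] with exact gradients, and with the convention that a discarded cut is never restored. We omit the stopping test, which can succeed only at $x^*$.

**Algorithm 2.1.**

*Step 0.* Choose $x^1\in X$, positive numbers $t_k$, and nonnegative integers $s_k$ with $s_{k+1}\le s_k+1$. Set $k=1$.

*Step 1.* Choose any $i_k$ with $g_{i_k}(x^k)=g(x^k)$. Put $\gamma^k=\nabla g_{i_k}(x^k)$ and $\ell_k(x)=g(x^k)+\gamma^k(x-x^k)$.

*Step 2.* Put $J_k=\{j\ge1\mid k-s_k\le j\le k\}$, and let $x^{k+1}$ be the projection of $x^k+t_kc$ onto
$$T_k=\{x\in X\mid \ell_j(x)\le0,\ j\in J_k\}.$$

*Step 3.* Replace $k$ by $k+1$ and go to Step 1.

We call $i_k$ the *label* of both $x^k$ and the $k$th cut, and write $d^k=x^{k+1}-x^k$. If $j\in J_{k-1}$ has label $i$, Condition R1 gives
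$$g_i(x^k)\le\tfrac L2\|x^k-x^j\|^2,\tag{2.2}$$
$$g_i(x^k)\ge\tfrac\mu2\|x^k-x^j\|^2\quad\text{if }\ell_j(x^k)=0.\tag{2.3}$$
We say that $x^k$ is *supported* if, for every $i$, some cut in $J_{k-1}$ with label $i$ is active at $x^k$.

Fix an integer $\bar s$ and a number $Q\ge1$. Throughout this section we assume that, for some sequence $\{\tau_k\}$ and some index $k_0$,
$$\|x^1\|\le\delta,\qquad s_k\le\bar s,\qquad \tau_k/Q\le t_k\le\tau_k\le\delta,\qquad\sum t_k=\infty,\tag{2.4}$$
$$(1-\delta)\tau_k\le\tau_{k+1}\le\tau_k\quad\text{for }k\ge k_0.\tag{2.5}$$
The main case is $Q=1$, in which $t_k=\tau_k$.

Constants implied by $O(\cdot)$ depend only on the problem, $Q$ and $\bar s$, and $\delta>0$ is taken sufficiently small in terms of these data. A constant is called *first-order* if it depends only on $a_1,\dots,a_m$, $c$ and $Q$.

Let $M=\{x\mid g_i(x)=0\ \forall i\}$, $\rho(x)=\operatorname{dist}[x,M]$ and $g_+=\max\{g,0\}$. For $x$ near $0$, let $P(x)$ be the orthogonal projector onto $\{\nabla g_1(x),\dots,\nabla g_m(x)\}^\perp$, and write
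$$c=F(x)+\sum_i\pi_i(x)\nabla g_i(x),\qquad F(x)=P(x)c.$$
Near $0$, the maps $P$, $F$ and $\pi_i(\cdot)$ are Lipschitz continuous, $F(0)=0$, and $\pi_i/2\le\pi_i(x)\le2\pi_i$.

**Lemma 2.2.** *There are positive first-order constants $C_0,C_1,\sigma$ such that, if $x$ is sufficiently near $0$ and $z$ is a point of $M$ closest to $x$, then $z\in S$ and*
$$C_0^{-1}g_+(x)\le\operatorname{dist}[x,S]\le C_0g_+(x),\tag{2.6}$$
$$c(x-z)\le C_1g_+(x)-\sigma\rho(x),\qquad\rho(x)=O(\max_i|g_i(x)|),\tag{2.7}$$
$$F(x)x\le-\tfrac34\mu\Pi\|x\|^2+O(\|x\|\rho(x)).\tag{2.8}$$

**Proof.** The first inequality in (2.6) holds because $\|\nabla g_i\|\le2\|a_i\|$ near $0$. For the second, choose $\bar d$ with $a_i\bar d=-1$ for all $i$. Then $\nabla g_i\bar d\le-1/2$ near $0$, so $x+2g_+(x)\bar d\in S$.

Since $\|z\|\le2\|x\|$, we have $z\in S$, and $x-z$ lies in the span of the $\nabla g_i(z)$. Put $b_i=\nabla g_i(z)(x-z)$. By linear independence, $\sum|b_i|$ is at least a positive first-order multiple of $\rho(x)$. Moreover,
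$$b_i\le g_i(x)\le b_i+\tfrac L2\rho(x)^2,$$
which gives the second part of (2.7) and also $b_i\le2g_+(x)-|b_i|$. The first part follows from $c(x-z)=\sum\pi_i(z)b_i$.

Finally, Condition R1 gives $\nabla g_i(x)x\ge g_i(x)+\frac\mu2\|x\|^2$. Together with (2.1), this yields
$$F(x)x\le\sum_i(\pi_i-\pi_i(x))g_i(x)-\tfrac\mu2\sum_i(\pi_i+\pi_i(x))\|x\|^2,$$
and (2.8) follows. □

We write $\rho_k=\rho(x^k)$.

**Lemma 2.3.** (a) *For all $k$, $\|x^k\|=O(\sqrt\delta)$ and $\|d^k\|=O(\delta)$. There are multipliers $\lambda^k_j\ge0$, vanishing unless $\ell_j(x^{k+1})=0$, such that*
$$d^k=t_kc-\sum_{j\in J_k}\lambda_j^k\gamma^j.\tag{2.9}$$
*If $\Lambda_i^k$ is the sum of the multipliers with label $i$, then, with $C_2$ first-order,*
$$|\Lambda_i^k-t_k\pi_i|\le C_2\|d^k\|+O(\sqrt\delta)\,t_k.\tag{2.10}$$

(b) *There are a first-order constant $C_3$ and an index $k_1\ge k_0$ such that $\rho_k\le C_3\tau_k$ and $\|d^k\|\le C_3\tau_k$ for all $k\ge k_1$. If $k_0=1$, then also $\sum_{k<k_1}(t_k+\|d^k\|)=O(\|x^1\|)$.*

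**Proof.** (a) Let $r_k=\operatorname{dist}[x^k,S]$. While $x^k$ is near $0$, (2.6) gives
$$\operatorname{dist}[x^k,T_k]\ge g_+(x^k)/\|\gamma^k\|\ge r_k/\kappa$$
with a first-order constant $\kappa>1$. We now argue as in [5]. The projection of $x^k$ onto $T_k$ is within $\alpha r_k$ of $S$, where $\alpha=\sqrt{1-\kappa^{-2}}$, and within $t_k\|c\|$ of $x^{k+1}$. Thus
$$r_{k+1}\le\alpha r_k+t_k\|c\|,\qquad\|d^k\|\le r_k+t_k\|c\|.\tag{2.11}$$
Hence $r_k$, $g_+(x^k)$ and $\|d^k\|$ are $O(\delta)$. Since $0\in T_k$, (2.1) gives
$$\|x^{k+1}\|^2\le\|x^k+t_kc\|^2\le(1-\mu\Pi t_k)\|x^k\|^2+O(\delta)t_k.$$
By induction, $\|x^k\|^2=O(\delta)$ for all $k$.

The iterates are therefore interior to $X$, and (2.9) is the Kuhn–Tucker condition. Since $\gamma^j=a_{i_j}+O(\sqrt\delta)$, it implies
$$\sum_i(t_k\pi_i-\Lambda_i^k)a_i=d^k+O(\sqrt\delta)\sum_i\Lambda_i^k .$$
Linear independence now gives (2.10).

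(b) Put $E=4\|c\|/(1-\alpha)$ and $\alpha'=(1+3\alpha)/4<1-\delta$. By (2.11), $r_{k+1}\le\alpha'\max\{r_k,E\tau_k\}$. So there is a first $k'\ge k_0$ with $r_{k'}\le E\tau_{k'}$, and this inequality persists.

For $k\ge k'$, let $z\in M$ be closest to $x^k$. By (2.6) and (2.7),
$$\rho_{k+1}^2\le\|x^k+t_kc-z\|^2\le\rho_k^2-2\sigma t_k\rho_k+Ct_k\tau_k$$
with $C$ first-order. Put $C'=\max\{C/\sigma,\sigma\}$. If $\rho_k\ge C'\tau_k$, then $\rho_{k+1}\le\rho_k-\sigma t_k/2$. Otherwise $\rho_{k+1}\le(C'+\|c\|)\tau_k$. Since $\sum t_k=\infty$, there is a first $k_1\ge k'$ with $\rho_{k_1}\le2(C'+\|c\|)\tau_{k_1}$. By (2.5) and $t_k\ge\tau_k/Q$, this inequality also persists. The bound on $\|d^k\|$ follows from (2.11).

Suppose $k_0=1$. For $k<k'$ we have $t_k+\|d^k\|=O(r_k)$ and $r_k\le(\alpha')^{k-1}\|x^1\|$. For $k'\le k<k_1$ we have $\|d^k\|=O(t_k)$, and these $t_k$ sum to at most $2\rho_{k'}/\sigma=O(\|x^1\|)$. □

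For a constant $\epsilon_0>0$, fixed in the next lemma, we call $x^k$ *quiet* if $g(x^k)\le\epsilon_0\tau_k$, and a *jump* otherwise.

**Lemma 2.4.** *There are first-order constants $\epsilon_0>0$ and $N_0\in\mathbb N$ with the following properties.*

(a) *If $k>k_1+\bar s$ and the label of $x^k$ occurs in $J_{k-1}$, then $x^k$ is quiet.*

(b) *If $k>k_1+N_0$ and $x^{k-N_0},\dots,x^k$ are quiet, then $\Lambda_i^{k-1}\ge t_{k-1}\pi_i/2$ for all $i$. In particular, $x^k$ is supported.*

**Proof.** In (a), inequality (2.2) gives $g(x^k)=O(\tau_k^2)$, which suffices for any fixed $\epsilon_0$.

For (b), let $l\ge k_1$, let $x^{l+1}$ be quiet, and let $z,z'\in M$ be closest to $x^l,x^{l+1}$, respectively. Since $z\in T_l$, the projection inequality gives
$$\|x^{l+1}-z\|^2+\|d^l\|^2\le\rho_l^2+2t_lc(x^{l+1}-z).$$
By convexity $\nabla g_i(z)(z'-z)\le0$, so $c(z'-z)\le F(z)(z'-z)=O(\sqrt\delta)\tau_l$. By (2.7), $c(x^{l+1}-z')\le C_1\epsilon_0\tau_l-\sigma\rho_{l+1}$. Also $t_l\ge\rho_{l+1}/(QC_3)$. With $\vartheta=\sigma/(QC_3)$, we obtain
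$$(1+2\vartheta)\rho_{l+1}^2+\|d^l\|^2\le\rho_l^2+3C_1\epsilon_0\tau_l^2 .$$
Thus $\xi_l=\rho_l^2/\tau_l^2$ satisfies
$$(1+\vartheta)\xi_{l+1}+\|d^l\|^2/\tau_l^2\le\xi_l+3C_1\epsilon_0.$$
Applying this for $l=k-N_0-1,\dots,k-1$, we find
$$\|d^{k-1}\|^2/\tau_{k-1}^2\le(1+\vartheta)^{-N_0}C_3^2+3C_1\epsilon_0(1+1/\vartheta).$$
Choose $N_0$ and $\epsilon_0$ so that the right-hand side is at most $\big(\min_i\pi_i/(4QC_2)\big)^2$. The assertion then follows from (2.10). □

**Lemma 2.5.** *Let $k>k_1+\bar s$ and $D_k=\max\{\|d^j\|\mid k-\bar s-1\le j\le k\}$. Then*
$$P(x^k)d^k=t_kF(x^k)+O(\tau_kD_k).\tag{2.12}$$
*If $x^k$ and $x^{k+1}$ are supported, then*
$$d^k=t_kF(x^k)+O(\tau_kD_k).\tag{2.13}$$

**Proof.** For $j\in J_k$ we have $P(x^k)\gamma^j=P(x^k)(\gamma^j-\nabla g_{i_j}(x^k))=O(D_k)$, and the multipliers sum to $O(\tau_k)$. So (2.9) gives (2.12).

If both points are supported, (2.2) and (2.3) show that all $g_i(x^k)$ and $g_i(x^{k+1})$ are nonnegative and $O(D_k^2)$. Hence $\nabla g_i(x^k)d^k=O(D_k^2)$ for all $i$, and so $d^k-P(x^k)d^k=O(D_k^2)=O(\tau_kD_k)$. □

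The next bound holds for every window, including $s_k=0$. It is the benchmark for the lower bound.

**Proposition 2.6.** *If $Q=1$ and $1/t_{k+1}-1/t_k\to0$, then $\|x^k\|/t_k$ is bounded.*

**Proof.** Let $k$ be large and let $z^k\in M$ be closest to $x^k$. The vector $x^k-z^k=O(t_k)$ is annihilated by $P(z^k)$, and likewise for $k+1$. So (2.12) gives $P(x^k)(z^{k+1}-z^k)=t_kF(x^k)+O(t_k^2)$. Since both points lie in $M$, we also have $\nabla g_i(x^k)(z^{k+1}-z^k)=O(t_k^2)$. Therefore $z^{k+1}=z^k+t_kF(z^k)+O(t_k^2)$, and (2.8) yields
$$\|z^{k+1}\|\le(1-\tfrac12\mu\Pi t_k)\|z^k\|+O(t_k^2).$$
As $t_k/t_{k+1}=1+o(t_k)$, the ratio $\|z^k\|/t_k$ is bounded, and so is $\|x^k\|/t_k$. □

## 3. A lower bound for short windows

In this section $K>1$, $0\le s\le\bar s$ and
$$s+1<(m-1)\sqrt K.$$
Let $n\ge m+2$. Take any linearly independent $a_1,\dots,a_m\in\mathbb R^n$, any $c=\sum\pi_ia_i$ with all $\pi_i>0$, and let $X$ be the unit ball. Choose orthonormal coordinates $x=(y,u,v)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ in which every $a_i$ has $u=v=0$. Fix $H$ with
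$$\max\{1,(s+1)^2/(m-1)^2\}<H<K,$$
and put $h_1=1$, $h_2=\dots=h_m=H$. Let $\chi$ be a smooth compactly supported function with $\chi(x)=v$ near $0$. For $\eta\ge0$, define
$$f_i(x)=a_ix+\tfrac12h_i\|x\|^2,\qquad g_i(x)=(1-\eta\chi(x))f_i(x).\tag{3.1}$$

Choose $\zeta\in(0,1)$ so small that
$$H+\zeta\le K(1-\zeta),\qquad (m-1)\sqrt{H-\zeta}>(s+1)\sqrt{1+\zeta}.\tag{3.2}$$
We fix $\eta$ so small that $1-\eta\chi>0$ and the eigenvalues of $\nabla^2g_i$ lie in $[h_i-\zeta,h_i+\zeta]$ everywhere. The problem is then regular with condition number $K$, and $\{g\le0\}$ is an intersection of $m$ balls. For $\eta=0$ the constraints are quadratic.

We impose the following condition on the step sizes.

**Condition C.** The sequence $\{t_k\}$ is nonincreasing, and $\{1/t_{k+1}-1/t_k\}$ is bounded.

It holds for $t_k=t_1k^{-p}$ with $0\le p\le1$, and it implies $\sum t_k=\infty$. Only the products $t_kc$ enter the algorithm, so the choice $t_k=1/k$ in [5] meets the smallness requirement below after $c$ is rescaled.

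For the rest of the section we assume Condition C and
$$\|x^1\|\le\delta,\quad u^1\ne0,\quad t_1\le\delta,\quad s_k\le\bar s\ \text{ for all }k,\quad s_k\le s\ \text{ for all large }k.\tag{3.3}$$
There is a number $A\ge1$, depending on $\{t_k\}$, such that
$$1/t_{k+1}-1/t_k\le A\quad\text{and}\quad At_k\le\delta\qquad\text{for all large }k.\tag{3.4}$$
This is clear if $t_k\to0$, and otherwise $A=1$ will do. Hence (2.4) and (2.5) hold with $Q=1$.

The first lemma shows that jumps can be avoided only while the steps collapse. Put $W=N_0+3\bar s+3$.

**Lemma 3.1.** *If $k$ is large and $x^{k-W},\dots,x^{k+1}$ are quiet, then*
$$\|d^k\|\le O(t_k)\max_{k-W\le j<k}\|d^j\|.$$

**Proof.** Let $D=\max_{k-W\le j\le k}\|d^j\|$ and $\Delta=\delta\|d^k\|+t_kD$. By Lemma 2.4, the iterates $x^{k-3\bar s-3},\dots,x^{k+1}$ are supported. For $k-2s-1\le l\le k$, (2.13) gives $d^l=t_lF(x^k)+O(t_kD)$, and hence $d^l=d^k+O(\Delta)$. Therefore
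$$\|x^l-x^j\|=(l-j)\|d^k\|+O(\Delta),\qquad k-2s-1\le j<l\le k.\tag{3.5}$$

Since $x^{k+1}$ is supported, some $l\in[k-s,k]$ has label $1$. Since $x^l$ is supported, there are distinct indices $j_1,\dots,j_m\in[l-s-1,l-1]$ such that cut $j_i$ has label $i$ and is active at $x^l$. Some $i\ge2$ must have $l-j_i\ge m-1$. Applying (2.2) and (2.3) with the curvature bounds of the individual pieces, we get
$$(H-\zeta)\|x^l-x^{j_i}\|^2\le2g_i(x^l)\le2g_1(x^l)\le(1+\zeta)\|x^l-x^{j_1}\|^2.$$
Taking square roots and using (3.5),
$$\big[(m-1)\sqrt{H-\zeta}-(s+1)\sqrt{1+\zeta}\,\big]\,\|d^k\|\le O(\Delta).$$
By (3.2), $\|d^k\|\le O(t_k)D$. Since the factor $O(t_k)$ is less than one, the index $j=k$ may be omitted from the maximum defining $D$. □

**Lemma 3.2.** *There are infinitely many jumps.*

**Proof.** Put $h'_j=(1-\eta v^j)h_{i_j}\in[\frac12,2H]$ and $\beta_j=f_{i_j}(x^j)=g(x^j)/(1-\eta v^j)$. The last two coordinates of (2.9) are
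$$u^{k+1}=u^k-\sum_{j\in J_k}\lambda_j^kh'_ju^j,\tag{3.6}$$
$$v^{k+1}=v^k-\sum_{j\in J_k}\lambda^k_j(h_j'v^j-\eta\beta_j).\tag{3.7}$$
We claim that $\frac12\le u^{k+1}/u^k\le1$ for all $k$. Indeed, if this holds for earlier indices, then $1\le u^j/u^k\le2^{\bar s}$ for $j\in J_k$. The multipliers sum to $O(\delta)$, so the claim follows from (3.6).

Suppose that all late iterates are quiet. By (3.6) and Lemma 2.4(b), $\|d^k\|\ge\frac14\Pi t_k|u^k|$ for large $k$, and this is at least a positive multiple of $4^{-k}$. On the other hand, for small $\delta$ the factor $O(t_k)$ in Lemma 3.1 is at most $5^{-W}$. By induction, $\|d^k\|$ is then at most a multiple of $5^{-k}$. This is a contradiction. □

When $\eta>0$, the jumps push $v^k$ in a fixed direction. This turns the occasional errors of Lemma 3.2 into an error at every late iterate.

**Theorem 3.3.** *Let $s+1<(m-1)\sqrt K$, and consider the regular problem* (3.1). *There is a $\delta>0$ such that every run of Algorithm* 2.1 *satisfying Condition* C *and* (3.3) *has the following properties.*

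(a) $\limsup_{k\to\infty}g(x^k)/t_k>0$.

(b) *If the $a_i$ are orthonormal, all $\pi_i=1$ and $\eta>0$, then*
$$\liminf_{k\to\infty}\|x^k-x^*\|/t_k>0.$$

**Proof.** Part (a) is Lemma 3.2. We prove (b), taking all indices large.

First, $\beta_k\ge0$ eventually. If some multiplier in (2.9) is positive, a cut is active at $x^{k+1}$, so $g(x^{k+1})\ge0$. Otherwise $d^k=t_kc$, and $g(x^{k+1})\ge\ell_k(x^{k+1})\ge g(x^k)+t_k/2$. Thus $g(x^k)$ becomes nonnegative and remains so.

Next, let $x^l$ be a jump. By Lemma 2.4(a) and $J_l\subset J_{l-1}\cup\{l\}$, no other cut in $J_l$ has label $i_l$. Orthonormality and (2.9) then give
$$0\ge\ell_l(x^{l+1})\ge\gamma^ld^l=t_l-\lambda_l^l+O(\sqrt\delta)t_l .$$
So $\lambda_l^l\ge t_l/2$. Since $\beta_l\ge\epsilon_0t_l/2$, we have
$$\eta\lambda_l^l\beta_l\ge\tfrac14\eta\epsilon_0t_l^2.\tag{3.8}$$

Put $B=4W+2$, $\omega=\eta\epsilon_0/64$ and $w_k=v^k/t_k$. For $k$ a multiple of $B$, *block $k$* consists of $x^k,\dots,x^{k+B-1}$. It is called quiet if it contains no jump. Fix a block and write $t=t_k$. At indices $j$ within $2B$ of $k$, the steps, the multipliers and $\beta_j$ are $O(t)$, and $|v^j|\le|v^k|+O(t)$. Hence (3.7) gives
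$$v^j=v^k+O(t|v^k|+t^2),\qquad k-s\le j\le k+B.\tag{3.9}$$
We substitute (3.9) into (3.7), sum over the block, and use $\beta_j\ge0$ and (3.8). This gives
$$v^{k+B}\ge v^k-O(t|v^k|+t^3)+8\omega t^2I_k,$$
where $I_k=0$ for a quiet block and $I_k=1$ otherwise. By (3.4) and (3.9),
$$w_{k+B}\ge w_k-O(A|w_k|+\delta)\,t+8\omega tI_k .$$
Let $\theta=\theta_0/A$, where $\theta_0>0$ is a sufficiently small constant independent of $A$ and $\delta$. Then
$$|w_k|\le\theta\quad\Longrightarrow\quad w_{k+B}\ge w_k+(8I_k-1)\omega t_k.\tag{3.10}$$
By (3.4), $t_k/\theta\le\delta/\theta_0$. We may therefore assume $6\omega t_k\le\theta$, and (3.9) gives
$$|w_k|\ge\theta/2\quad\Longrightarrow\quad w_j/w_k\ge\tfrac12\quad\text{for }k\le j\le k+B.\tag{3.11}$$

We also claim that
$$\text{block $k$ is quiet}\quad\Longrightarrow\quad|w_{k+B}|\le\omega t_{k+B}.\tag{3.12}$$
To see this, put $l=k+4W$. Lemma 3.1 gives, successively for $q=1,2,3$, the bound $\|d^j\|=O(t^{q+1})$ for $k+qW\le j\le l$. For $l-s\le j\le l+1$ it follows that $v^j=v^l+O(t^4)$. These $x^j$ are supported, so (2.2) gives $\beta_j=O(t^8)$. Equation (3.7) at index $l$ now reads
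$$v^l\sum_{j\in J_l}\lambda_j^lh_j'=O(t^4).$$
The sum is at least $\Pi t_l/4$ by Lemma 2.4(b), so $v^l=O(t^3)$. Equation (3.7) at index $l+1$ then gives $v^{k+B}=O(t^3)$, which proves (3.12).

If $w_k\le-\theta$ for all late blocks, the theorem follows from (3.11). Otherwise, start from a late block with $w_k>-\theta$. We show that $w_k\ge3\omega t_k$ for this or some later block. If not, (3.10) and (3.12) keep $|w_k|<\theta$ for all subsequent blocks. By Lemma 3.2, if one of these is quiet, then some quiet block $k$ is immediately followed by a block with a jump. This gives $w_{k+2B}\ge6\omega t_{k+B}$, which is excluded. So every subsequent block contains a jump, and (3.10) gives $w_k\to\infty$, again a contradiction.

Finally, suppose $3\omega t_k\le w_k\le\theta$. Then $w_{k+B}\ge2\omega t_k$ by (3.10), so the block is not quiet by (3.12). Consequently $w_{k+B}\ge w_k+7\omega t_k$. If instead $w_k\ge\theta$, then $w_{k+B}\ge\theta/2\ge3\omega t_{k+B}$ by (3.11). Along the blocks, $w_k$ therefore rises until it exceeds $\theta$, and never again falls below $\theta/2$. By (3.11), $v^j\ge\theta t_j/4$ for all large $j$. □

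In case (b), Proposition 2.6 shows that the error is exactly of order $t_k$ when $t_k=t_1k^{-p}$ with $0\le p<1$. The $s$ retained cuts then do not improve the order along any subsequence. For a constant step size, the solution is not even a limit point.

## 4. Linear convergence for long windows

We return to an arbitrary regular problem with $m<n$, and assume (2.4) and (2.5) with $k_0=1$. Two rules are treated together.

**Rule I** (monotone steps). $Q=1$ and $s+1>(m-1)\sqrt K$.

**Rule II** (long and short steps). $Q>(m-1)\sqrt K$ and $s=2m-2$. The step size is $t_k=\tau_k$ if $m$ divides $k$, and $t_k=\tau_k/Q$ otherwise.

Under either rule $s\ge m-1$, and we assume $s_k\ge s$ for all $k$. Put $\nu=(s+1)/(m-1)$ under Rule I and $\nu=Q/(m-1)$ under Rule II. Let $\epsilon\in(0,\frac14)$ satisfy
$$(1+2\epsilon)\sqrt K<(1-2\epsilon)\nu.\tag{4.1}$$
Write $\phi_k=\|F(x^k)\|$ and $t[j,k]=t_j+\dots+t_{k-1}$. For $k>\bar s+1$, we call $x^k$ *aligned* if it is supported, $\phi_k>0$, and
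$$\|x^k-x^j\|\ge(1-2\epsilon)\phi_k\,t[j,k]\quad\text{for }k-\bar s-1\le j<k,\tag{4.2}$$
$$\|x^k-x^j\|\le(1+2\epsilon)\phi_k\,t[j,k]\quad\text{for }k-m<j<k.\tag{4.3}$$

**Lemma 4.1.** *If $x^{k-2m+2},\dots,x^k$ are aligned, then every label occurs in $J_k$.*

**Proof.** Suppose that label $i$ does not occur in $J_k$. Under Rule I, let $G=\{k-m+1,\dots,k\}$. Under Rule II, choose $G=\{qm+1,\dots,qm+m\}\subset[k-2m+2,k]$. In both cases $G\subset J_k$, so two indices $j<l$ in $G$ have the same label, and $j\in J_{l-1}$.

Since $x^l$ is supported, some cut $p\in J_{l-1}$ with label $i$ is active at $x^l$. Necessarily $p\le k-s-1$. By (2.2) and (2.3),
$$\mu\|x^l-x^p\|^2\le2g_i(x^l)\le2g(x^l)\le L\|x^l-x^j\|^2 .$$
Hence (4.1)–(4.3) imply $t[p,l]<\nu\,t[j,l]$.

Under Rule I, put $b=k-l$. Since the steps are nonincreasing,
$$\frac{t[p,l]}{t[j,l]}\ge\frac{l-p}{l-j}\ge\frac{s+1-b}{m-1-b}\ge\nu.$$
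Under Rule II, $p\le qm$, so $t[p,l]\ge\tau_{qm}$, whereas $t[j,l]\le(m-1)\tau_{qm}/Q$. Both cases give a contradiction. □

**Theorem 4.2.** *Let* (P) *be regular with condition number $K$, and let Rule* I *or Rule* II *be used. There is an integer $N$, depending only on $a_1,\dots,a_m,c$ and $Q$, such that for every $\bar s\ge\max\{s,N\}$ there are $\delta,R>0$ with the following property. Suppose that* (2.4) *and* (2.5) *hold with $k_0=1$, that*
$$\|P(x^*)(x^1-x^*)\|\ge R\big(\|x^1-x^*\|^2+\tau_1\big),\tag{4.4}$$
*that $s_k\ge s$ for all $k$, and that $s_k\ge N$ whenever $t_1+\dots+t_k\le1$. Then, for all $k$,*
$$\|x^k-x^*\|\le R\,\|x^1-x^*\|\exp\Big(-\frac{\mu\Pi}4\sum_{j<k}t_j\Big).\tag{4.5}$$
*In particular, the convergence is linear if $\tau_k$ is constant.*

**Proof.** Put $N=(m+1)(N_0+3m)$. We choose $\epsilon$ small, then $R\ge1$ large, and then $\delta$ small. The constants in $O(\cdot)$ are independent of these three choices. Let
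$$k_2=k_1+2\bar s+2,\qquad k_3=k_2+N+\bar s+1.$$

First, we estimate the motion up to index $k_3$. By (4.4), $\tau_1\le\|x^1\|$. Lemma 2.3(b) therefore gives $\|x^k\|=O(\|x^1\|)$ and $t_1+\dots+t_k=O(\delta)\le1$ for $k\le k_3$. In particular, $s_k\ge N$ for these $k$.

Since $P(0)c=0$ and $P(0)\gamma^j=O(\|x^1\|)$ for $j<k_1$, summing (2.9) gives
$$P(0)(x^{k_1}-x^1)=O(\|x^1\|^2).$$
For large $R$, (4.4) now implies $\|x^{k_1}\|\ge R\tau_1$. Hence $\|x^k\|\ge R\tau_k/2$ for $k_1\le k\le k_3$, and (2.8) yields
$$\phi_k\ge\tfrac14\mu\Pi R\,\tau_k,\qquad k_1\le k\le k_3.\tag{4.6}$$

Let $k_2\le k\le k_3$ and $k-\bar s-1\le l\le k$. By (2.12),
$$P(x^k)d^l=t_lF(x^k)+O(\tau_k^2).$$
By (4.6), the error term is at most $\epsilon t_l\phi_k$ for large $R$. Summing over $l$ proves (4.2). If $x^l$ and $x^{l+1}$ are supported, (2.13) gives the same estimate for $d^l$ itself. In view of Lemma 2.4(b), this has two consequences for indices in $[k_2,k_3]$.

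(i) If the $N_0+m$ iterates ending with $x^k$ are quiet, then $x^k$ is aligned.

(ii) If $x^l$ and $x^{l+1}$ are supported, then step $l$ is *steady*, by which we mean that
$$\phi_l>0\quad\text{and}\quad\|d^l-t_lF(x^l)\|\le\epsilon t_l\phi_l.$$

Next, we show that jumps cease. Let $(\mathrm H_k)$ be the statement that the $N_0+3m$ iterates ending with $x^k$ have indices at least $k_2$ and are quiet, and that the last $2m-1$ of them are aligned. By Lemmas 4.1 and 2.4,
$$(\mathrm H_k)\quad\Longrightarrow\quad x^{k+1}\text{ is quiet and supported.}\tag{4.7}$$

Divide $k_2,\dots,k_2+N-1$ into $m+1$ consecutive groups of length $N_0+3m$. At most $m$ of these indices carry a label for the first time since $k_2$, so some group contains no such index. Since $s_k\ge N$, Lemma 2.4(a) shows that all iterates in that group are quiet. By (i), $(\mathrm H_k)$ holds at its last index. By (4.7) and (i), it continues to hold up to $k_3$. By (ii), the $\bar s+1$ steps preceding $x^{k_3}$ are steady.

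We now show by induction that, for every $k\ge k_3$, $(\mathrm H_k)$ holds and the $\bar s+1$ steps preceding $x^k$ are steady. Suppose that this is true for $k$. A steady step $l$ satisfies $\|F(x^{l+1})-F(x^l)\|=O(\delta)\phi_l$. Thus $\phi_k>0$ and
$$F(x^l)=F(x^k)+O(\delta)\phi_k,\qquad k-\bar s-1\le l\le k.$$
Consequently $D_k\le\|d^k\|+O(\tau_k\phi_k)$. By (4.7) and (2.13),
$$\|d^k-t_kF(x^k)\|\le O(\delta)\big(\|d^k\|+t_k\phi_k\big),$$
so step $k$ is steady for small $\delta$. Summing the steady steps, we obtain
$$\big\|x^{k+1}-x^j-t[j,k+1]F(x^{k+1})\big\|\le(\epsilon+O(\delta))\,\phi_{k+1}\,t[j,k+1]$$
for $k-\bar s\le j\le k$. Hence $x^{k+1}$ is aligned, which completes the induction.

Finally, let $k\ge k_3$. Since $x^k$ is supported, (2.2), (2.3) and (2.7) give $\rho_k=O(\tau_k^2\phi_k^2)$, and $\phi_k=O(\|x^k\|)$. By (2.8), $F(x^k)x^k\le-\frac12\mu\Pi\|x^k\|^2$. As step $k$ is steady,
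$$\|x^{k+1}\|^2\le\big(1-\mu\Pi t_k+O(\epsilon+\delta)t_k\big)\|x^k\|^2\le(1-\tfrac12\mu\Pi t_k)\|x^k\|^2$$
for small $\epsilon$ and $\delta$. Together with the estimates for $k\le k_3$, this gives (4.5). □

Condition (4.4) excludes only those starting points which lie within $R(\|x^1-x^*\|^2+\tau_1)$ of the normal space to $M$ at $x^*$. Under Rule I, the integer $N$ is independent of $K$, and no separate initial phase is needed when $s\ge N$. Theorems 3.3(a) and 4.2 therefore give the following exact value.

**Corollary 4.3.** *Fix $a_1,\dots,a_m,c\in\mathbb R^n$ as in Condition* R2*, with $n\ge m+2$. Let $(m-1)\sqrt K$ be nonintegral and larger than the integer $N$ of Rule* I. *Consider constant windows $s_k=s$ and constant step sizes $t_k=\tau_1$. Call $s$ sufficient if every regular problem with these gradients and condition number $K$ admits $\delta,R>0$ such that* (4.4)*, $\|x^1-x^*\|\le\delta$ and $\tau_1\le\delta$ imply* (4.5). *Then the least sufficient value is*
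$$s=\big\lfloor(m-1)\sqrt K\big\rfloor .$$

Theorem 3.3 permits any fixed bound $\bar s$ on the initial windows. So for smaller $K>1$ as well, the eventual window has the same threshold once an initial phase is allowed.

Rule II shows that some restriction on the step sizes is necessary in Theorem 3.3. Its short steps imitate the null steps of a bundle method: every piece is linearized before the iterate moves on.

## 5. An exceptional starting point

Condition (4.4) cannot be omitted, however long the window is. Consider the problem in $\mathbb R^3$ given by
$$c=(1,1,0),\qquad g_i(x)=x_i+\tfrac12\|x\|^2\quad(i=1,2),\tag{5.1}$$
with $X$ the unit ball. It is regular with $m=2$ and $K=1$.

**Proposition 5.1.** *Let $s\ge1$, and let $t>0$ be sufficiently small in terms of $s$. If Algorithm* 2.1 *is applied to* (5.1) *with $s_k=s$, $t_k=t$ and $x^1=x^*=0$, then $\|x^k\|\ge t/2$ once in every $s+1$ iterations.*

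**Proof.** By (2.9), all iterates lie in the plane $x_3=0$. Let $e_1,e_2$ be the first two unit vectors, and put $\psi_1=t$, $\psi_{q+1}=\psi_q^2/2$. Suppose that, at some index $k$,
$$\text{all cuts in $J_k$ have the same label},\qquad\|x^j\|\le2t\ \ (j\in J_k),\qquad\|x^k\|\le2\psi_{s+1}.\tag{5.2}$$
This holds at $k=1$. By symmetry, let the common label be $2$. We claim that
$$x^{k+q}=\psi_q(e_1+O(t)),\qquad q=1,\dots,s+1,\tag{5.3}$$
with constants depending only on $s$. These iterates then have label $1$, so (5.2) holds again at $k+s+1$, and the proposition follows.

In each step $l=k,\dots,k+s$ of the induction, the points involved have norm $O(t)$. Thus $\ell_j(x^{l+1})=x^{l+1}_{i_j}+O(t^2)$, and (2.9) reads
$$x_i^{l+1}=x_i^l+t-\Lambda_i^l+O(t^2).$$
Since $x_i^l\ge-O(t^2)$, every label $i$ occurring in $J_l$ has $\Lambda_i^l>0$. For $l=k$, only label $2$ occurs, which gives (5.3) for $q=1$.

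Suppose that (5.3) holds up to some $q\le s$, and let $x=x^{k+q+1}$. Both $k$ and $k+q$ belong to $J_{k+q}$, so $x$ is supported. Since $\mu=L=1$,
$$g_i(x)=\tfrac12\min\{\|x-x^j\|^2\mid j\in J_{k+q},\ i_j=i\},\qquad i=1,2.$$
This gives $\|x\|=O(\|x\|^2+\psi_q^2)$, and hence $\|x\|=O(\psi_q^2)$. Substituting back, we find $g_2(x)=O(\psi_q^4)$ and $g_1(x)=\psi_{q+1}(1+O(t))$. This proves (5.3) for $q+1$. □

The boundary case $s+1=(m-1)\sqrt K$ and the best value of $N$ are left open. We have also not treated the inexact subgradients or the deeper cuts of [5].
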